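\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{conjecture}{Conjecture}

\begin{document}

\title{The Distortion of Stationary Persistence Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In topological data analysis a persistence diagram is often replaced by a single function of the filtration parameter, such as a Betti curve, a silhouette or a Gaussian persistence curve. In this paper we determine how much of the Wasserstein metric such a curve can retain. We consider curves which add over the points of the diagram, commute with shifts of the filtration, and have exponentially decaying tails. On diagrams with at most $n$ points in a fixed bounded window, the least possible bi-Lipschitz distortion from the 1-Wasserstein distance to the uniform norm is $n^{3/2}$ up to logarithmic factors, and one curve attains it for every $n$. For $r\leq\sqrt n$ curves in the $L^2$ norm, and pairs of diagrams at distance at least $1/n$, the answer is $n^{3/2}/r^2$ up to logarithmic factors. We also give an explicit Betti-type curve and an explicit silhouette whose distortion is polynomial in $n$ without any restriction to a window.
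\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistent homology records the parameter values at which the homology classes of a filtered space are born and die. The resulting multi-set of points in the plane is the persistence diagram. Diagrams are compared through optimal matchings, and they are usually converted into functions before any statistics is done with them.

The simplest such functions are curves indexed by the filtration parameter. Examples are silhouettes \cite{silhouette}, the persistence curves of Chung and Lawson \cite{CL}, and the Gaussian persistence curves (GPC's) of \cite{CHL}. Chung, Hull, Lawson and Pritchard \cite{CHLP} examined whether one curve can be stable and injective at the same time. They proved stability estimates and a partial injectivity theorem for GPC's, and conjectured full injectivity. Their question has a quantitative form, which is the one that matters when curves are known only approximately. Can the distance between two curves be comparable to the distance between the diagrams, and if so, how good can the comparison be?

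In this paper we answer this for \emph{stationary} curves, that is, curves of the form $P_D(t)=\sum_{(b,d)\in D}\psi(t-b,d-b)$. We construct one Lipschitz function $\psi$, compactly supported in its first variable, such that
\begin{equation}\label{e:main}
\frac{c\,W_1(C,D)}{n^{3/2}\log^{33}n}\leq\|P_C-P_D\|_\infty\leq W_1(C,D)
\end{equation}
for every $n\geq2$ and all diagrams with at most $n$ points and coordinates in $[0,1]$ (Theorem \ref{t:upper}). The exponent $3/2$ cannot be lowered by any stationary curve with exponentially decaying tails, or by any fixed number of them (Corollary \ref{c:exponent}). We also determine the effect of letting the number of curves grow. In the same window, for the $L^2$ norm and pairs with $W_1\geq1/n$, the optimal distortion of $r\leq\sqrt n$ curves with a common tail bound is $n^{3/2}/r^2$ up to logarithmic factors (Theorems \ref{t:upper} \& \ref{t:lower}). In this sense about $\sqrt n$ curves are necessary and sufficient to do as well as any additive summary with values in a Hilbert space (Example \ref{ex:hilbert}).

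Each of the two restrictions on the diagrams in \eqref{e:main} can be removed at a price. Without the window, two explicit curves are bi-Lipschitz on diagrams with at most $n$ points, with distortion $O(n^{27})$ (Theorem \ref{t:explicit}). One is a Betti curve with randomly delayed births, measured in $L^1$, and the other is a silhouette with a different tent, measured in the uniform norm. Without the bound on the number of points, a weighted version of the curve in \eqref{e:main} is Lipschitz for the bottleneck distance and has a H\"older inverse, on diagrams in the window with bounded total $q$-persistence (Theorem \ref{t:holder}). GPC's themselves have no lower Lipschitz bound (Example \ref{ex:gpc}), and we neither use nor address the conjectures of \cite{CHLP}. The curve in \eqref{e:main} is obtained by the probabilistic method and its constants are large. We do not determine the optimal exponent for the $L^1$ norm.

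Lower bounds are known for summaries with larger index sets. The sliced Wasserstein distance, which uses one curve for each direction, has distortion $O(n^2)$ \cite{CCO}. Persistence spheres \cite{spheres} and the multiscale embedding of \cite{temple} are additive and have continuous inverses under suitable hypotheses. Non-additive embeddings are constructed in \cite{BG,MV}, and obstructions to Hilbert space embeddings appear in \cite{CB}. Persistence landscapes \cite{bubenik} are injective, but the number of curves they use grows with the diagram. Tchitchek and Tierny \cite{SK} obtain an injective function of one variable with a H\"older lower bound. Their variable is a position on a space-filling curve, so that summary is not stationary. We know of no earlier stationary curve with a lower Lipschitz bound for every $n$. Our proofs use the sampling inequality of Rudelson and Vershynin \cite{RV}, and the bounded potentials and hierarchical interpolation of \cite{temple}. Random Fourier measurements have been compared with Wasserstein distances before, for example in \cite{VG}. The number $3/2$ enters our lower bound as the classical rate of randomized quadrature for Lipschitz functions \cite{bakhvalov}.

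Section \ref{sec:curves} defines stationary curves and gives examples, and Section \ref{sec:stability} collects the facts about $W_1$ that we need. Section \ref{sec:inj} treats the two explicit curves. Section \ref{sec:distortion} constructs the curves of small distortion, and Section \ref{sec:optimal} shows that their exponents are optimal.

\section{Stationary Persistence Curves}
\label{sec:curves}

Except in Theorem \ref{t:holder}, a diagram is a finite multi-set of points $(b,d)\in\R^2$ with $b<d$. The \textbf{lifespan} of such a point is $\ell=d-b$. A matching between diagrams $C$ and $D$ pairs some points of $C$ with points of $D$ and pairs every other point with the nearest point of the diagonal. The cost of a pair $x,y$ is $\|x-y\|_\infty$. Minimizing the total cost gives the \textbf{1-Wasserstein distance} $W_1(C,D)$, and minimizing the largest cost gives the \textbf{bottleneck distance} $d_B(C,D)$. Let $\mathcal D_n$ be the set of diagrams with at most $n$ points, and let $\B_n$ consist of those which lie in the \textbf{window} $0\leq b<d\leq1$.

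For a function $P\colon\R\to\R^r$ we write $\|P\|_1$, $\|P\|_2$ and $\|P\|_\infty$ for the $L^1$ norm, the $L^2$ norm and the supremum of its Euclidean length $|P|$. Logarithms are in base $2$. The notation $X\lesssim Y$ means that $X$ is at most a constant times $Y$, and the constant is absolute unless we say otherwise.

\begin{definition}
A \textbf{profile} is a Borel function $\psi\colon\R\times(0,\infty)\to\R^r$. Its \textbf{stationary persistence curve} is
\[
P_D(t)=\sum_{(b,d)\in D}\psi(t-b,d-b).
\]
For $A\geq1$, the profile is \textbf{$A$-localized} if $|\psi(s,\ell)|\leq Ae^{-|s|/A}$ for all $s\in\R$ and $0<\ell\leq1$. It is \textbf{localized} if this holds for some $A$. It is \textbf{stable} for a norm $\|\cdot\|$ if $\|P_C-P_D\|\leq W_1(C,D)$ for all diagrams in the window.
\end{definition}

A profile with values in $\R^r$ describes $r$ ordinary curves. The form of $P_D$ expresses two properties: the curve of a union of diagrams is the sum of their curves, and adding a constant to the filtration translates the curve. The \textbf{distortion} of $P$ on a set of diagrams is
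\[
\sup\frac{\|P_C-P_D\|}{W_1(C,D)}\cdot\sup\frac{W_1(C,D)}{\|P_C-P_D\|},
\]
where both suprema are over distinct $C,D$ in the set. It is infinite if $P$ is not injective there.

\begin{ex}
The Betti curve has profile $\mathbf 1[0\leq s<\ell]$. For a weight $\kappa$ depending only on the lifespan, the unnormalized silhouette has profile $\kappa(\ell)\min\{s,\ell-s\}_+$, and the GPC has profile $\kappa(\ell)\Phi(\frac s\sigma)\Phi(\frac{\ell-s}\sigma)$, where $\Phi$ is the standard normal distribution function. All three are localized when $\kappa$ is bounded on $(0,1]$. Weights which are normalized by a quantity depending on the whole diagram are not covered.
\end{ex}

\begin{ex}\label{ex:prime}
For each prime $p$ let $a_p=a_0p^{-2}$, where $a_0$ is chosen so that $\sum_pa_p=1$. For $x=(b,d)$ and $\theta\in[0,1]$ let $\pi_\theta(x)=b+\theta(d-b)$. Define
\begin{align*}
B_D(t)&=\sum_{x=(b,d)\in D}\ \sum_pa_p\,\mathbf 1[\pi_{1/p}(x)\leq t<d],\\
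S_D(t)&=\sum_{(b,d)\in D}\ \sum_pa_p\min\Big\{\Big(1-\frac1p\Big)(t-b),\ \frac{d-t}p\Big\}_+.
\end{align*}
The unweighted GPC is the expected Betti curve after Gaussian noise is added to every birth and death. In the same way, $B_D$ is the expected Betti curve after every birth is delayed by the fraction $1/p$ of its lifespan, for a random prime $p$. The curve $S_D$ is a silhouette whose tent is replaced by an average of skew tents with peaks at the points $\pi_{1/p}(x)$. In both curves a point contributes only for $t\in[b,d]$.
\end{ex}

\section{Stability}
\label{sec:stability}

Distances and Lipschitz constants in the plane refer to the maximum norm, and the same holds on the torus $\T^2=(\R/2\pi\Z)^2$.

\begin{lemma}\label{l:stable}
If $\psi$ is $L$-Lipschitz on $\R\times[0,1]$ and $\psi(s,0)=0$ for all $s$, then $\|P_C-P_D\|_\infty\leq2LW_1(C,D)$ for diagrams in the window. Moreover, all diagrams satisfy
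\[
\|B_C-B_D\|_1\leq2W_1(C,D),\qquad\|S_C-S_D\|_\infty\leq W_1(C,D).
\]
\end{lemma}

\begin{proof}
In each case a point on the diagonal contributes zero, so it is enough to consider one pair $x,y$ of a matching. The change of coordinates $(b,d)\mapsto(b,\ell)$ is $2$-Lipschitz, which gives the first claim. When $x$ moves to $y$, each endpoint of the interval $[\pi_{1/p}(x),d)$ moves by at most $\|x-y\|_\infty$. The value of each skew tent at a fixed $t$ changes by at most the same amount.
\end{proof}

For diagrams in the window we use the coordinates $(b,\ell)$. Following the reflection idea of \cite{RHBK}, we put
\[
\mu_D=\sum_{(b,d)\in D}\big(\delta_{(b,d-b)}-\delta_{(b,b-d)}\big).
\]
This measure is supported in $[0,1]\times[-1,1]$, which embeds isometrically in $\T^2$. We regard it as a measure on the plane or on the torus as convenient. The next lemma is a form of the amplitude lemma \cite[Lemma 3.3]{temple}. We include the short proof.

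\begin{lemma}\label{l:potential}
Let $C\neq D$ be diagrams in the window, and let $\mu=\mu_C-\mu_D$ and $W=W_1(C,D)$. There is a $2$-Lipschitz function $f\colon\T^2\to\R$ with $\|f\|_\infty\leq\min\{W,1\}$ and $\int f\dd\mu\geq2W$.
\end{lemma}

\begin{proof}
Adjoin to the points of $C$ and $D$ a point $*$ representing the diagonal. Let $\rho(x,*)$ be half the lifespan of $x$, and let $\rho(x,y)=\min\{\|x-y\|_\infty,\rho(x,*)+\rho(y,*)\}$. After adding $|D|$ copies of $*$ to $C$ and $|C|$ copies to $D$, the least $\rho$-cost of a bijection is $W$. Every bijection still costs at least $W$ for the metric $\min\{\rho,W\}$, since either none of its costs is truncated or one of them equals $W$. Duality for the assignment problem gives a function $f$ which is $1$-Lipschitz for this metric and has $f(*)=0$ and $\sum_Cf-\sum_Df\geq W$.

In the coordinates $(b,\ell)$ we have $|f|\leq\min\{W,\ell/2\}$. Setting $f(b,-\ell)=-f(b,\ell)$ therefore gives a $2$-Lipschitz function on the points and their reflections. Extend it to $\T^2$ with the same Lipschitz constant and truncate at $\pm\min\{W,1\}$.
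\end{proof}

The following standard moment-matching example explains why the profiles in this paper are not smooth.

\begin{ex}\label{ex:gpc}
Fix $n\geq2$. Let $C$ and $D$ have all lifespans equal to $1/2$ and births $\frac14+h\cos\frac{2\pi k+\alpha}n$ for $1\leq k\leq n$, with $\alpha=0$ and $\alpha=\pi$ respectively. For small $h>0$, the distance $W_1(C,D)$ is a positive constant times $h$. The two multi-sets of cosines have the same power sums of degree less than $n$. By Taylor's theorem, the GPC's of $C$ and $D$ for a weight $\kappa(\ell)$ differ by $O(h^n)$ in each of our three norms. So their distortion on $\B_2$ is infinite, and no lower H\"older exponent works for all $n$.
\end{ex}

\section{Injectivity}
\label{sec:inj}

In this section we show that the curves of Example \ref{ex:prime} are injective, with polynomial bounds. Each point $x$ leaves a mark at every $\pi_{1/p}(x)$. The role of the primes is to prevent the marks of one point from hiding many marks of another.

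\begin{lemma}\label{l:primes}
Let $p_1,p_2,p_3\leq M$ be distinct primes and let $q_1,q_2,q_3\leq J$ be distinct primes, with $p_i\neq q_i$ for each $i$. Then for all $\alpha,\beta\in\R$,
\[
\max_i\Big|\frac1{p_i}-\alpha-\frac\beta{q_i}\Big|\geq\frac1{3M^3J^2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ be the determinant with rows $(1,1/q_i,1/p_i)$. It is a signed sum of the six numbers $1/(p_iq_k)$ with $i\neq k$. Let $m$ be the largest of the primes. If $m=p_i=q_k$ for some $i$ and $k$, then $i\neq k$ and exactly one term has $m$-adic valuation $-2$. Otherwise $m$ occurs once, and by symmetry we may take $m=p_1$. The terms containing it add up to $\pm(q_3-q_2)/(mq_2q_3)$. This has valuation $-1$ because $0<|q_3-q_2|<m$, while the other terms have valuation $0$. In both cases $\Delta\neq0$, so $|\Delta|\geq1/(M^3q_1q_2q_3)$.

Column operations replace the last column by the numbers $1/p_i-\alpha-\beta/q_i$. Their cofactors have modulus at most $J^2/(q_1q_2q_3)$, and the claim follows.
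\end{proof}

\begin{theorem}\label{t:explicit}
For all $n\geq2$ and $C,D\in\mathcal D_n$,
\[
W_1(C,D)\lesssim n^{27}\|B_C-B_D\|_1\quad\text{and}\quad W_1(C,D)\lesssim n^{27}\|S_C-S_D\|_\infty.
\]
\end{theorem}

\begin{proof}
Assume $W=W_1(C,D)>0$. Let $M$ be the $(n^2+8n+1)$-th prime, so that $M\lesssim n^2\log n$. Put
\[
J=8nM^2,\qquad\delta=\frac W{2n},\qquad\eta=\frac\delta{9nM^3J^2},\qquad\tau=\frac\eta{3M^2}.
\]
Let $X$ be the set of points occurring in $C$ or $D$. For $y\in X$, let $c(y)$ be its multiplicity in $C$ minus its multiplicity in $D$. Join two points of $X$ if their distance is at most $\eta$. The components have diameter at most $2n\eta<\delta/2$. Some component $K$ has $\sum_Kc\neq0$ and contains a point $x$ of lifespan at least $\delta$. Otherwise we could match within the components with $\sum c=0$ and send all other points to the diagonal, at total cost at most $n\delta<W$.

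Let $\Theta$ consist of $0$, $1$ and the reciprocals of the primes up to $J$. We claim that some prime $p\leq M$ satisfies both of the following.
\begin{enumerate}
\item[(i)] $|\pi_{1/p}(x')-\pi_{1/p}(y)|\geq\tau$ for all $x'\in K$ and $y\in X\setminus K$.
\item[(ii)] $|\pi_{1/p}(x)-\pi_\theta(y)|\geq3n\eta$ for all $y\in X$ and $\theta\in\Theta\setminus\{1/p\}$.
\end{enumerate}
The reciprocals of the primes up to $M$ are at least $M^{-2}$ apart. For a pair $x',y$ as in (i), the affine function $\theta\mapsto\pi_\theta(x')-\pi_\theta(y)$ has maximum modulus $\|x'-y\|_\infty>\eta$ on $[0,1]$. If its modulus were less than $\tau$ at two of these reciprocals, that maximum would be less than $\tau+2\tau M^2\leq\eta$. There are at most $n^2$ pairs, so at most $n^2$ primes violate (i).

Now fix $y$. After division by the lifespan of $x$, a violation of (ii) gives $|1/p-\alpha-\beta\theta|<1/(3M^3J^2)$, where $\alpha$ and $\beta$ depend only on $x$ and $y$. Distinct primes $p$ require distinct values of $\theta$. Hence at most two primes arise from $\theta\in\{0,1\}$, and by Lemma \ref{l:primes} at most two arise from the other values. So at most $8n$ primes violate (ii), which proves the claim.

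Fix such a prime $p$. Let $F$ be either $B_C-B_D$ or the derivative of $S_C-S_D$, and let $F_0$ be the part of $F$ contributed by the primes up to $J$. Almost everywhere,
\[
|F-F_0|\leq2n\sum_{q>J}a_q\leq\frac{2na_0}J\leq\frac{a_p}4.
\]
The function $F_0$ is a step function whose jumps are contributed by the pairs $(y,\theta)\in X\times\Theta$, at the positions $\pi_\theta(y)$. The pair $(y,1/p)$ contributes $a_pc(y)$ in the first case and $-a_pc(y)$ in the second. By (i), (ii) and the bound on the diameter of $K$, every pair outside $K\times\{1/p\}$ has position at distance at least $\tau$ from $\pi_{1/p}(K)$.

Consider the open $\tau/2$-neighborhood of $\pi_{1/p}(K)$. Since $\sum_Kc\neq0$, on one of its component intervals the total jump of $F_0$ is a nonzero integer multiple of $a_p$. The function $F_0$ is constant on the first and on the last subinterval of length $\tau/2$ of this component, and one of the two constants has modulus at least $a_p/2$. On that subinterval $F$ has constant sign and $|F|\geq a_p/4$. Therefore $\|B_C-B_D\|_1\geq a_p\tau/8$ and $\|S_C-S_D\|_\infty\geq a_p\tau/16$. Finally,
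\[
a_p\tau\gtrsim\frac W{n^4M^{11}}\gtrsim\frac W{n^{27}}.\qedhere
\]
\end{proof}

\section{Distortion}
\label{sec:distortion}

We now construct the curves with the optimal exponent. They have two parts. In the first, each Fourier coefficient of the curve is a multiple of one randomly chosen two-dimensional Fourier coefficient of $\mu_D$. This part loses a power of $\log(1/W_1)$ for very close diagrams, and the second part removes that loss in the uniform norm.

We begin with a way of moving a measure onto a grid. For $j\geq1$ let $H_j=j2^{j+1}$ and $N_j=2H_j+1$, and let
\[
K_j(x)=c_j\Big(\frac{\sin(2^{j-1}x)}{2^j\sin(x/2)}\Big)^{4j},
\]
where $c_j$ makes the mean of $K_j$ equal to $1$. This is an even non-negative trigonometric polynomial of degree at most $H_j$, so its Fourier coefficients satisfy $|\widehat K_j|\leq1$. Let $\Gamma_j\subset\T^2$ be the grid of $N_j^2$ points with spacing $2\pi/N_j$. For $x\in\T^2$, $y\in\Gamma_j$ and a finite signed measure $\mu$ on $\T^2$, put
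\[
k_j(x,y)=N_j^{-2}K_j(y_1-x_1)K_j(y_2-x_2),\qquad z_j(y)=\int k_j(x,y)\dd\mu(x).
\]
We write $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\dd\mu(x)$, and $|\mu|$ for the total variation of $\mu$. Norms of $z_j$ refer to counting measure on $\Gamma_j$.

\begin{lemma}\label{l:grid}
The following hold for every $j\geq1$.
\begin{enumerate}
\item[(a)] Each $k_j(x,\cdot)$ is a probability vector. There are $O(j^2)$ grid points within distance $2\pi2^{-j}$ of $x$, and the others carry mass at most $6\cdot4^{-j}$.
\item[(b)] If $\xi\in\Z^2$ and $\|\xi\|_\infty\leq H_j$, then $|\sum_yz_j(y)e^{-i\xi\cdot y}|\leq|\hat\mu(\xi)|$.
\item[(c)] If $g$ is $L$-Lipschitz, then $|\int g\dd\mu-\sum_yg(y)z_j(y)|\leq16L2^{-j}|\mu|$.
\item[(d)] If $g$ is a real trigonometric polynomial of degree at most $2^{j-6}$ in each variable, then $|\int g\dd\mu|\leq2\|g\|_\infty\|z_j\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
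Since $2H_j<N_j$, expanding $K_j$ in its Fourier series gives
\begin{equation}\label{e:multiplier}
\sum_yk_j(x,y)e^{-i\xi\cdot y}=\widehat K_j(\xi_1)\widehat K_j(\xi_2)e^{-i\xi\cdot x}\qquad(\|\xi\|_\infty\leq H_j).
\end{equation}
This proves (b) and the first claim of (a). The count in (a) holds because $N_j\lesssim j2^j$. For $2\pi2^{-j}\leq|x|\leq\pi$ we have $|2^j\sin(x/2)|\geq2$. Also $c_j=K_j(0)\leq N_j\leq3\cdot4^j$. Hence $K_j(x)\leq3\cdot4^{-j}$ in this range, which completes (a).

Let $A_jg(x)=\sum_yk_j(x,y)g(y)$. If $g$ is $L$-Lipschitz, then (a) gives
\[
\|g-A_jg\|_\infty\leq L(2\pi2^{-j}+6\pi4^{-j})\leq16L2^{-j},
\]
which proves (c). By \eqref{e:multiplier}, $A_j$ preserves the space of polynomials in (d). On that space Bernstein's inequality allows $L=2^{j-5}\|g\|_\infty$, so $\|I-A_j\|\leq1/2$. Thus $g=A_j\tilde g$ with $\|\tilde g\|_\infty\leq2\|g\|_\infty$, and $\int g\dd\mu=\sum_y\tilde g(y)z_j(y)$.
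\end{proof}

For a square matrix $Y$, let $\|Y\|_{(s)}$ be the largest operator norm of a principal submatrix of size at most $s$. Rudelson and Vershynin \cite{RV} proved that if $x_1,\dots,x_m\in\mathbb C^N$ have entries of modulus at most $1$, if $2\leq s\leq m\leq N$, and if $\varepsilon_k$ are independent random signs, then
\begin{equation}\label{e:RV}
\E\Big\|\sum_k\varepsilon_kx_kx_k^*\Big\|_{(s)}\lesssim\sqrt s\,\log s\sqrt{\log N\log m}\ \Big\|\sum_kx_kx_k^*\Big\|_{(s)}^{1/2}.
\end{equation}
The next lemma is the usual consequence of this in compressed sensing. We need it for vectors which are not identically distributed.

\begin{lemma}\label{l:rip}
Let $x_1,\dots,x_m$ be independent random vectors in $\mathbb C^N$ with entries of modulus at most $1$, and suppose $\sum_k\E x_kx_k^*=MI$ with $M>0$. Let $\lambda=\log(2mN)$ and $0<\gamma<1$. With probability at least $1-\gamma$, every $z\in\mathbb C^N$ satisfies
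\[
\sqrt M\,\|z\|_2\lesssim\Big(\sum_k|\langle z,x_k\rangle|^2\Big)^{1/2}+\frac{\lambda^2}\gamma\|z\|_1.
\]
\end{lemma}

\begin{proof}
Let $s=\lfloor c\gamma^2M/\lambda^4\rfloor$ for a small absolute constant $c$. If $s<2$, the claim follows from $\|z\|_2\leq\|z\|_1$. Otherwise $2\leq s\leq M\leq m$, where the last inequality comes from taking traces. Put $Y=M^{-1}\sum_kx_kx_k^*-I$ and $\beta=\E\|Y\|_{(s)}$. Symmetrize, apply \eqref{e:RV} conditionally after padding the vectors with zeros to dimension $2mN$, and use Jensen's inequality. This gives
\[
\beta\lesssim\lambda^2\sqrt{s/M}\,\sqrt{1+\beta}\leq\sqrt c\,\gamma\sqrt{1+\beta}.
\]
So $\beta\leq\gamma/2$ if $c$ is small, and $\|Y\|_{(s)}\leq1/2$ with probability at least $1-\gamma$.

On this event, the map $Tz=M^{-1/2}(\langle z,x_k\rangle)_k$ satisfies $\frac12\|z\|_2^2\leq\|Tz\|_2^2\leq\frac32\|z\|_2^2$ whenever $z$ has at most $s$ nonzero entries. Split a general $z$ into blocks $z^0,z^1,\dots$ of $s$ entries, in order of decreasing modulus. Then $\|z^{k+1}\|_2\leq\|z^k\|_1/\sqrt s$, and hence
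\[
\|z\|_2\lesssim\|Tz^0\|_2+\sum_{k\geq1}\|z^k\|_2\lesssim\|Tz\|_2+\sum_{k\geq1}\|z^k\|_2\leq\|Tz\|_2+\frac{\|z\|_1}{\sqrt s}.\qedhere
\]
\end{proof}

Given $u\colon\T^2\to\mathbb C^r$, let $U_\mu(t)=\int u(t-b,\ell)\dd\mu(b,\ell)$, and let $\|U_\mu\|$ denote its norm in $L^2[0,2\pi]$.

\begin{proposition}\label{p:fourier}
For each $r\geq1$ there is a function $u\colon\T^2\to\mathbb C^r$, with supremum and Lipschitz constant bounded independently of $r$, such that for every finite signed measure $\mu$ and every $j\geq1$,
\begin{equation}\label{e:level}
\|z_j\|_2\lesssim(j+\log r)^5\Big(2^j\|U_\mu\|+\frac{\|z_j\|_1}{\sqrt{r2^j}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Independently for each $(\nu,k)\in\{1,\dots,r\}\times\Z$, choose a level $j\geq1$ with probability $1/(j(j+1))$, and then choose an integer $\zeta_{\nu,k}$ uniformly from $[-H_j,H_j]$. Let $\Omega_j$ be the set of pairs $(\nu,k)$ which have level $j$ and satisfy $|k|\leq H_j$. The sets $\Omega_j$ are disjoint.

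Fix $j$. For $|k|\leq H_j$, define $x_{\nu,k}\in\mathbb C^{\Gamma_j}$ by $x_{\nu,k}(y)=e^{i(ky_1+\zeta_{\nu,k}y_2)}$ if $(\nu,k)\in\Omega_j$, and by $x_{\nu,k}=0$ otherwise. These $rN_j$ vectors are independent. Orthogonality of the characters of $\Gamma_j$ gives
\[
\sum_{\nu,k}\E x_{\nu,k}x_{\nu,k}^*=M_jI,\qquad M_j=\frac{rN_j}{j(j+1)}\gtrsim\frac{r2^j}j.
\]
Apply Lemma \ref{l:rip} with $\gamma=1/(2j^2)$. These probabilities have sum less than $1$, so we can fix an outcome for which the conclusion holds at every level. By Lemma \ref{l:grid}(b),
\begin{equation}\label{e:samples}
\sqrt{M_j}\,\|z_j\|_2\lesssim\Big(\sum_{(\nu,k)\in\Omega_j}|\hat\mu(k,\zeta_{\nu,k})|^2\Big)^{1/2}+j^2(j+\log r)^2\|z_j\|_1.
\end{equation}

Define the $\nu$-th component of $u$ by
\[
u_\nu=\frac1{\sqrt r}\sum_{j\geq1}\frac{u_{\nu,j}}{j^2N_j^{3/2}},\qquad u_{\nu,j}(s,\ell)=\sum_{k:\,(\nu,k)\in\Omega_j}\pm e^{i(ks-\zeta_{\nu,k}\ell)}.
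\]
The polynomial $u_{\nu,j}$ has at most $N_j$ terms and degree at most $H_j$ in each variable. By the Salem--Zygmund inequality \cite[Chapter 6]{kahane}, its signs can be chosen so that $\|u_{\nu,j}\|_\infty\lesssim\sqrt{N_j\log N_j}\lesssim\sqrt{jN_j}$. Bernstein's inequality then bounds its Lipschitz constant by $O(j^{1/2}N_j^{3/2})$. Since $\sum j^{-3/2}<\infty$, the supremum and Lipschitz constant of $u$ are $O(1)$.

For $(\nu,k)\in\Omega_j$, the $k$-th Fourier coefficient of the $\nu$-th component of $U_\mu$ is $\pm r^{-1/2}j^{-2}N_j^{-3/2}\hat\mu(k,\zeta_{\nu,k})$. By Bessel's inequality, the first term on the right of \eqref{e:samples} is at most $r^{1/2}j^2N_j^{3/2}\|U_\mu\|\lesssim\sqrt{M_j}\,j^42^j\|U_\mu\|$. Dividing by $\sqrt{M_j}$ gives \eqref{e:level}.
\end{proof}

\begin{proposition}\label{p:coarse}
Let $u$ be as in Proposition \ref{p:fourier} and let $n\geq\max\{2,r^2\}$. For distinct $C,D\in\B_n$ put $\mu=\mu_C-\mu_D$, $W=W_1(C,D)$ and $w=\min\{W,1\}$. Then
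\[
W\lesssim\frac{n^{3/2}}{r^2}\log^{33}\Big(\frac nw\Big)\|U_\mu\|.
\]
\end{proposition}

\begin{proof}
Let $\Lambda=\Lambda_0\log(n/w)$, where $\Lambda_0$ is a large absolute constant on which the implied constants below do not depend. Let $J$ be the least integer with $2^J\geq n\Lambda^{13}/w$. If $\Lambda_0$ is large, then $J+\log r\leq\Lambda$. Call a level $1\leq j\leq J$ \emph{low} if $2^j\leq r\Lambda^{-13}$ and \emph{high} if $2^j\geq n\Lambda^{13}/r$. In particular $J$ is high.

At a low level we apply the Cauchy--Schwarz inequality on the whole grid. By \eqref{e:level},
\[
\|z_j\|_1\leq N_j\|z_j\|_2\lesssim\Lambda^64^j\|U_\mu\|+\Lambda^6\sqrt{2^j/r}\,\|z_j\|_1.
\]
At a high level we use that $\mu$ is a sum of at most $4n$ signed unit atoms. By Lemma \ref{l:grid}(a), all but $O(n4^{-j})$ of the $\ell^1$ norm of $z_j$ lies on $O(nj^2)$ grid points. Hence
\begin{align*}
\|z_j\|_1&\lesssim\Lambda\sqrt n\,\|z_j\|_2+n4^{-j}\\
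&\lesssim\Lambda^6\sqrt n\,2^j\|U_\mu\|+\Lambda^6\sqrt{n/(r2^j)}\,\|z_j\|_1+n4^{-j}.
\end{align*}
In both cases the coefficient of $\|z_j\|_1$ on the right is at most $\Lambda^{-1/2}$, so that term can be absorbed. Since $r\leq\sqrt n$, we have $2^j\leq\sqrt n$ at low levels and $n4^{-j}\leq\Lambda^{-26}$ at high levels. So every low or high level satisfies
\begin{equation}\label{e:usable}
\|z_j\|_1\lesssim\Lambda^6\sqrt n\,2^j\|U_\mu\|+\Lambda^{-26}.
\end{equation}

List these levels as $j_1<\dots<j_m=J$, so that $m\leq\Lambda$, and put $j_0=0$. If $j_k$ is the first high level, then $2^{j_k}<2n\Lambda^{13}/r$ and $2^{j_{k-1}}>r\Lambda^{-13}/2$. This is also true when there are no low levels. All other steps in the list have length one. Thus for every $k$,
\begin{equation}\label{e:gap}
2^{j_k-j_{k-1}}\leq4n\Lambda^{26}/r^2.
\end{equation}

Take $f$ from Lemma \ref{l:potential}. Convolving it with Jackson kernels gives trigonometric polynomials $g_j$ of degree at most $2^{j-6}$ in each variable, with $\|g_j\|_\infty\leq w$ and $\|f-g_j\|_\infty\lesssim2^{-j}$. We take $g_0=0$. Then $\|g_{j_k}-g_{j_{k-1}}\|_\infty\lesssim\min\{w,2^{-j_{k-1}}\}$. By Lemma \ref{l:grid}(d), \eqref{e:usable} and \eqref{e:gap},
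\begin{align*}
2W&\leq\int(f-g_J)\dd\mu+\sum_{k=1}^m\int(g_{j_k}-g_{j_{k-1}})\dd\mu\\
&\lesssim w\Lambda^{-13}+\Lambda\Big(\Lambda^{32}\frac{n^{3/2}}{r^2}\|U_\mu\|+w\Lambda^{-26}\Big).
\end{align*}
Since $w\leq W$, the two terms containing $w$ can be absorbed when $\Lambda_0$ is large.
\end{proof}

We turn to diagrams which are very close together. Here we can afford a union bound over all pairs of diagrams.

\begin{proposition}\label{p:fine}
There are a constant $c_0>0$ and a bounded Lipschitz function $v\colon\R^2\to\R$, supported in $[0,7]\times\R$, with the following property. Let $n\geq2$, let $C,D\in\B_n$, and put $\mu=\mu_C-\mu_D$ and $V_\mu(t)=\int v(t-b,\ell)\dd\mu(b,\ell)$. If $W_1(C,D)\leq c_0n^{-5}$, then
\[
W_1(C,D)\lesssim n\log n\,\|V_\mu\|_\infty.
\]
\end{proposition}

\begin{proof}
Let $h(x)=(1-|x|)_+$ and $m_j=\lceil2^{j/2}\rceil$. Since $\sum_{j\geq1}m_j2^{1-j}<7$, there are pairwise disjoint open intervals $I_{j,a}\subset[0,7]$ of length $2^{1-j}$, for $j\geq1$ and $1\leq a\leq m_j$. Let $s_{j,a}$ be their centers. With independent random signs, put
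\[
v(s,\ell)=\sum_{j,a}\sum_{k\in\Z}\varepsilon_{j,a,k}\,2^{-j}h\big(2^j(s-s_{j,a})\big)h(2^j\ell-k).
\]
For every choice of signs, $v$ is bounded by $1$, is $1$-Lipschitz in $s$, and is $2$-Lipschitz in $\ell$. For $k_1,k_2\in\Z$ let
\[
y_j(k_1,k_2)=\int h(2^jb-k_1)h(2^j\ell-k_2)\dd\mu(b,\ell).
\]

Fix $j$, let $n_j=\lfloor2^{j/5}\rfloor$, and fix $C,D\in\B_{n_j}$. Choose $(k_1,k_2)$ maximizing $|y_j|$ and put $t_a=2^{-j}k_1+s_{j,a}$. The number $V_\mu(t_a)$ is a linear function of the signs, in which $\varepsilon_{j,a,k_2}$ has coefficient $2^{-j}y_j(k_1,k_2)$. It involves $\varepsilon_{j,a',k_2}$ only if $t_a-b\in I_{j,a'}$ for a birth $b$ of $C$ or $D$. This happens for at most $2n_j$ values of $a'$. Join $a$ to each such $a'\neq a$. The resulting graph has average degree at most $4n_j$, so by Tur\'an's theorem it has an independent set $E$ of size at least $m_j/(4n_j+1)$.

Condition on all signs other than $\varepsilon_{j,a,k_2}$ with $a\in E$. For $a\in E$, the number $V_\mu(t_a)$ now depends only on its own sign, and for at least one value of that sign it has modulus at least $2^{-j}\|y_j\|_\infty$. Therefore
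\[
\mathbb P\big(\|V_\mu\|_\infty<2^{-j}\|y_j\|_\infty\big)\leq2^{-m_j/(4n_j+1)}.
\]
There are at most $(8^j+1)^{4n_j}$ pairs $C,D\in\B_{n_j}$ with coordinates in $8^{-j}\Z$. The logarithm of this number is $O(j2^{j/5})$, whereas $m_j/(4n_j+1)\gtrsim2^{3j/10}$. By the Borel--Cantelli lemma we can fix the signs and an integer $j_0$ so that the event above occurs for none of these pairs when $j\geq j_0$.

A general pair can be rounded to $8^{-j}\Z$, discarding points which land on the diagonal. This changes $V_\mu$ and $2^{-j}y_j$ by $O(n8^{-j})$. So whenever $j\geq j_0$, $n\leq2^{j/5}$ and $C,D\in\B_n$,
\begin{equation}\label{e:hat}
2^{-j}\|y_j\|_\infty\lesssim\|V_\mu\|_\infty+n8^{-j}.
\end{equation}

Now suppose $0<W=W_1(C,D)\leq c_0n^{-5}$. Choose $j_1$ with $W\leq2^{-j_1}<2W$ and put $J=j_1+\lceil\log(16n)\rceil$. If $c_0$ is small, then \eqref{e:hat} applies to all $j\geq j_1$. As in \cite{temple}, we expand the potential in hat functions. Take $f$ from Lemma \ref{l:potential}, viewed as a periodic function on the plane, and let $f_j$ be its piecewise bilinear interpolant on $2^{-j}\Z^2$. Then $\|f-f_j\|_\infty\leq2^{1-j}$, so $|\int(f-f_J)\dd\mu|\leq8n2^{-J}\leq W$.

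The function $f_J$ is the sum of $f_{j_1}$ and the differences $f_j-f_{j-1}$ for $j_1<j\leq J$. The term of level $j$ is a combination of the functions $h(2^jb-k_1)h(2^j\ell-k_2)$ with coefficients $O(2^{-j})$. At most $16n$ entries of $y_j$ are nonzero. Hence
\[
W\leq\int f_J\dd\mu\lesssim n\sum_{j=j_1}^J2^{-j}\|y_j\|_\infty\lesssim n\log n\,\|V_\mu\|_\infty+n^2W^3.
\]
Since $n^2W^2\leq c_0^2$, the last term can be absorbed when $c_0$ is small.
\end{proof}

\begin{theorem}\label{t:upper}
For every $r\geq1$ there is a Lipschitz profile $\psi$ with values in $\R^r$, bounded by $1$ and vanishing for $|s|\geq70$, with the following properties.
\begin{enumerate}
\item[(a)] It is stable for $\|\cdot\|_2$ and for $\|\cdot\|_\infty$.
\item[(b)] For all $n\geq\max\{2,r^2\}$ and distinct $C,D\in\B_n$, with $w=\min\{W_1(C,D),1\}$,
\[
W_1(C,D)\lesssim\frac{n^{3/2}}{r^2}\log^{33}\Big(\frac nw\Big)\|P_C-P_D\|_2.
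\]
\item[(c)] If $r=1$, then for all $n\geq2$ and $C,D\in\B_n$,
\[
W_1(C,D)\lesssim n^{3/2}\log^{33}n\ \|P_C-P_D\|_\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi_1=\operatorname{Re}u$, $\phi_2=\operatorname{Im}u$ and $\phi_3=(v,0,\dots,0)$, regarded as functions from $\R^2$ to $\R^r$. Let $\chi$ be a fixed Lipschitz function equal to $1$ on $[-1,8]$ and to $0$ outside $[-2,9]$. Put
\[
\psi(s,\ell)=c\sum_{k=1}^3\chi(s-20k)\big(\phi_k(s-20k,\ell)-\phi_k(s-20k,-\ell)\big).
\]
Its supremum and Lipschitz constant are $O(c)$, and it vanishes at $\ell=0$. The curves of diagrams in the window are supported in $[0,70]$, so $\|P_C-P_D\|_2\lesssim\|P_C-P_D\|_\infty$. By Lemma \ref{l:stable}, (a) holds for a small absolute constant $c$.

Let $\mu=\mu_C-\mu_D$. If $t\in[0,8]$ and $b\in[0,1]$, then $\chi(t-b)=1$. Hence
\begin{equation}\label{e:slots}
(P_C-P_D)(t+20k)=c\int\phi_k(t-b,\ell)\dd\mu(b,\ell)\qquad(0\leq t\leq8).
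\end{equation}
Since $2\pi<8$ and $V_\mu$ vanishes outside $[0,8]$, we get $\|U_\mu\|\lesssim\|P_C-P_D\|_2$ and $\|V_\mu\|_\infty\lesssim\|P_C-P_D\|_\infty$. Now (b) follows from Proposition \ref{p:coarse}. Part (c) follows from (b) when $W_1(C,D)>c_0n^{-5}$, because then $\log(n/w)\lesssim\log n$. Otherwise it follows from Proposition \ref{p:fine}.
\end{proof}

Inequality \eqref{e:level} holds for all measures, so it also applies to infinite diagrams. For $q,M\geq1$, let $\B(q,M)$ be the set of finite or countable diagrams in the window with $\sum(d-b)^q\leq M$. Such bounds hold for the finite intervals in the sublevel persistence of Lipschitz functions on a compact Riemannian manifold of dimension less than $q$ \cite{CEHM}.

\begin{theorem}\label{t:holder}
Let $\psi$ be the profile of Theorem \ref{t:upper} with $r=1$, and let $Q$ be the stationary curve with profile $\ell^q\psi(s,\ell)$. For all $C,D\in\B(q,M)$,
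\[
d_B(C,D)^{5q}\lesssim\|Q_C-Q_D\|_2\lesssim\|Q_C-Q_D\|_\infty\lesssim d_B(C,D),
\]
with constants depending only on $q$ and $M$.
\end{theorem}

\begin{proof}
The middle inequality holds because the curves are supported in $[0,70]$. Since $|\psi(s,\ell)|\lesssim\ell$, the contributions of two matched points $x,x'$ with lifespans $\ell\geq\ell'\geq0$ differ by $O(\ell^q\|x-x'\|_\infty)$. Summing over a matching gives the last inequality.

For the first, assume $\delta=d_B(C,D)/2>0$, and note that $\delta\leq1/4$. Call a point \emph{long} if its lifespan exceeds $2\delta$. There are finitely many long points. Suppose that the long points of each diagram could be matched injectively into the other diagram at distance at most $\delta$. By the Mendelsohn--Dulmage theorem, one such matching would cover the long points of both diagrams, giving $d_B(C,D)\leq\delta$. So by Hall's theorem, after possibly exchanging $C$ and $D$, there is a multi-set $E$ of long points of $C$ such that fewer than $|E|$ points of $D$ lie within distance $\delta$ of $E$.

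Pass to the coordinates $(b,\ell)$ on $\T^2$, and put
\[
\mu=|\ell|^q(\mu_C-\mu_D),\qquad g=\ell^{-q}\big(1-2\operatorname{dist}(\cdot,E)/\delta\big)_+,
\]
where $g=0$ wherever the second factor vanishes. Then $|\mu|\leq4M$ and $\int g\dd\mu\geq1$. On the support of $g$ we have $\ell\geq3\delta/2$. So $|g|\leq\delta^{-q}$, and $g$ has Lipschitz constant $O(\delta^{-q-1})$.

Let $j$ be the least integer with $2^j\geq\Lambda_0\delta^{-13q/4}$, where $\Lambda_0$ is large in terms of $q$ and $M$. Then $2\pi2^{-j}\leq\delta/2$. The atoms of $\mu$ within distance $2\pi2^{-j}$ of the support of $g$ have $\ell\geq\delta$, so there are $O(\delta^{-q})$ of them. By Lemma \ref{l:grid}(a), all but $O(4^{-j})$ of the $\ell^1$ norm of $z_j$ on the support of $g$ lies on $O(j^2\delta^{-q})$ grid points. Lemma \ref{l:grid}(c), inequality \eqref{e:level} and the bound $\|z_j\|_1\leq4M$ now give
\begin{align*}
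1&\lesssim\delta^{-q-1}2^{-j}+j\delta^{-3q/2}\|z_j\|_2\\
&\lesssim\delta^{-q-1}2^{-j}+j^6\delta^{-3q/2}2^{-j/2}+j^6\delta^{-3q/2}2^j\|U_\mu\|.
\end{align*}
The first term is at most $1/\Lambda_0$. The second is at most $j^62^{-j/26}$, and $j\geq\log\Lambda_0$. Both can be absorbed when $\Lambda_0$ is large. This leaves $1\lesssim j^6\delta^{-19q/4}\|U_\mu\|\lesssim\delta^{-5q}\|U_\mu\|$. Identity \eqref{e:slots} holds for $Q$ and this measure $\mu$, so $\|U_\mu\|\lesssim\|Q_C-Q_D\|_2$.
\end{proof}

\section{Optimality}
\label{sec:optimal}

The obstruction to smaller distortion is that convolution is commutative. Suppose $r=1$. A density of points $\psi(\cdot,\ell_2)$ at lifespan $\ell_1$ gives the same curve as a density $\psi(\cdot,\ell_1)$ at lifespan $\ell_2$. When the densities are replaced by $n$ points, the curves differ only by a quadrature error. These densities need not fit in the window, so we first find an approximate relation which does, using more lifespans. In Lemma \ref{l:kernel} and Theorem \ref{t:lower}, implied constants may depend on $A$.

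\begin{lemma}\label{l:kernel}
Let $\psi$ be an $A$-localized profile with values in $\R^r$ and let $q\geq1$ be an integer. Put $R=\lceil Aq\rceil+1$, $k=r(64qR+1)$, and $\ell_a=\frac14+\frac a{8k}$ for $1\leq a\leq2k$. There is a function $\omega$ supported in $[0,\frac12]$ with
\[
|\omega|\leq1,\qquad\int\omega(b)\dd b=0,\qquad\int b\,\omega(b)\dd b=\frac1{32q},
\]
and there are $c_1,\dots,c_{2k}\in[-1,1]$, at least $k$ of them equal to $\pm1$, such that
\[
F=\sum_{a=1}^{2k}c_a\,\omega*\psi(\cdot,\ell_a)
\]
has $L^1$ norm, $L^2$ norm and supremum $O(kq2^{-q})$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of a sum of $2q$ independent uniform variables on $[0,\frac1{8q}]$. It is supported in $[0,\frac14]$ and bounded by $8q$. Differentiating $q$ of its convolution factors shows that $\|\varphi^{(q)}\|_1\leq(16q)^q$. The function $\omega(b)=(\varphi(b-\frac14)-\varphi(b))/(8q)$ has the stated properties, and also $\|\omega\|_1\leq1$ and $\|\omega^{(q)}\|_1\leq(16q)^q$.

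Require $F$ to vanish at the $64qR+1$ multiples of $h=1/(32q)$ in $[-R,R]$. This imposes $k$ homogeneous linear conditions on the vector $(c_a)$. Choose a vertex of the nonempty polytope of solutions in $[-1,1]^{2k}$. At least $k$ of its coordinates equal $\pm1$.

We have $|F^{(q)}|\leq2kA(16q)^q$. For $t\in[-R,R]$, the $i$-th nearest of the prescribed zeros is within distance $ih$ of $t$. Apply the remainder formula for Lagrange interpolation at the $q$ nearest zeros to $\langle F,e\rangle$, for each unit vector $e\in\R^r$. This gives
\[
|F(t)|\leq2kA(16q)^qh^q=2kA2^{-q}.
\]
For $|t|\geq R$, localization gives $|F(t)|\leq2kAe^{-q}e^{-(|t|-R)/A}$. The three bounds follow.
\end{proof}

\begin{theorem}\label{t:lower}
For each $A\geq1$ there is $n_0$ such that the following holds whenever $n\geq n_0$ and $1\leq r\leq\sqrt n$. Let $\|\cdot\|$ be $\|\cdot\|_2$ or $\|\cdot\|_\infty$, and let $\psi$ be an $A$-localized profile with values in $\R^r$ which is stable for this norm. Then there are $C,D\in\B_n$ with $W_1(C,D)\geq1$ and
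\[
\|P_C-P_D\|\lesssim\frac{r^2\log^6n}{n^{3/2}}\,W_1(C,D).
\]
For the norm $\|\cdot\|_1$ the same holds with $n$ in place of $n^{3/2}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:kernel} with $q=\lceil2\log n\rceil$, so that $k\lesssim r\log^2n$. Put $m=\lfloor n/(2k)\rfloor$. For large $n$ we have $m\geq n/(4k)$, and $m/q$ tends to infinity uniformly in $r\leq\sqrt n$.

For each $a$, the function $2+c_a\omega$ is a probability density on $[0,\frac12]$ which is at least $1$. Divide $[0,\frac12]$ into $m$ intervals of probability $1/m$. Each has length at most $1/m$. Draw one birth $b$ from each interval according to the conditional density, and put $(b,b+\ell_a)$ in $C$. Construct $D$ in the same way from the densities $2-c_a\omega$, with all draws independent. Both diagrams lie in $\B_n$.

We first bound $W_1(C,D)$ from below. The sum of the births at lifespan $\ell_a$ in either diagram differs from its expectation by at most $1/2$, the total length of the intervals. The two expectations differ by $mc_a/(16q)$. The function
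\[
f(b,d)=b\sum_{a:\,|c_a|=1}c_a\Big(\frac1{16k}-|d-b-\ell_a|\Big)_+
\]
is $3$-Lipschitz on the closed window and vanishes on the diagonal. So for every outcome,
\begin{equation}\label{e:far}
3W_1(C,D)\geq\sum_Cf-\sum_Df\geq\frac1{16}\Big(\frac m{16q}-1\Big)\gtrsim\frac n{kq}.
\end{equation}
In particular $W_1(C,D)\geq1$ for large $n$.

Next, $\E(P_C-P_D)=2mF$, which has norm $O(q/n)$. Let $Z=P_C-P_D-2mF$. Stability for diagrams with one point gives
\begin{equation}\label{e:shift}
\|\psi(\cdot-b,\ell_a)-\psi(\cdot-b',\ell_a)\|\leq|b-b'|\qquad(b,b'\in[0,\tfrac12]).
\end{equation}
Thus $Z$ is a sum of $4km$ independent centered terms, each of norm at most $1/m$. Put $\sigma=\sqrt{4k/m}\lesssim k/\sqrt n$. For the $L^1$ norm we have $\|Z\|_1\leq4k$. For the $L^2$ norm we have $\E\|Z\|_2^2\leq\sigma^2$, so some outcome has $\|Z\|_2\leq\sigma$.

For the uniform norm, fix $t$. Then $\E|Z(t)|\leq\sigma$, and changing one birth changes $|Z(t)|$ by at most $1/m$. The bounded differences inequality gives
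\[
\mathbb P\big(|Z(t)|>(1+\sqrt q)\sigma\big)\leq e^{-2q}\leq n^{-4}.
\]
So some outcome has $|Z(t)|\leq(1+\sqrt q)\sigma$ at all of the $O(qn^2)$ multiples of $n^{-2}$ in $[-R,R]$. By \eqref{e:shift}, $Z$ is $4n$-Lipschitz. Outside $[-R,R]$ we have $|Z|\leq4nAe^{-q}$. Hence $\|Z\|_\infty\lesssim\sqrt q\,\sigma$.

In the $L^2$ and uniform cases we have found an outcome with $\|P_C-P_D\|\lesssim k\sqrt{q/n}$. By \eqref{e:far},
\[
\frac{\|P_C-P_D\|}{W_1(C,D)}\lesssim\frac{k^2q^{3/2}}{n^{3/2}}\lesssim\frac{r^2\log^6n}{n^{3/2}}.
\]
In the $L^1$ case the ratio is $O(k^2q/n)$.
\end{proof}

The profiles of Theorem \ref{t:upper} are $70$-localized for every $r$. So for fixed $A\geq70$ and pairs in $\B_n$ with $W_1\geq1/n$, the factor $n^{3/2}/r^2$ in Theorem \ref{t:upper}(b) is optimal among $A$-localized stable profiles, up to logarithms, throughout the range $r\leq\sqrt n$. In the uniform norm no restriction on the distance is needed.

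\begin{corollary}\label{c:exponent}
In the uniform norm, some real-valued localized profile has distortion $O(n^{3/2}\log^{33}n)$ on $\B_n$ for all $n\geq2$. Every localized profile, with values in any $\R^r$, has distortion at least $c\,n^{3/2}/\log^6n$ on $\B_n$ for large $n$, where $c>0$ depends on the profile.
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{t:upper}. For the second, we may assume that the Lipschitz constant $L$ of $D\mapsto P_D$ on $\B_1$ is positive and finite, since otherwise the distortion is infinite. Summing over a matching shows that $\psi/L$ is stable. It is still localized, so Theorem \ref{t:lower} applies.
\end{proof}

Two elementary observations explain the form of Theorem \ref{t:upper}(b).

\begin{ex}\label{ex:hilbert}
Let $P$ be any summary with values in a Hilbert space which adds over the points of the diagram and is $1$-Lipschitz for $W_1$. A suitably weighted and scaled persistence surface \cite{adams} is an example. Take $n$ pairs of points of lifespan $1/2$, with births $\frac{i-1}{2n}$ and $\frac{i-1}{2n}+\frac1{8n}$ for $1\leq i\leq n$. At random, give one point of each pair to $C$ and the other to $D$. Then $W_1(C,D)=1/8$ and $\E\|P_C-P_D\|^2\leq1/(64n)$. So every such summary loses a factor $\sqrt n$ on some pair. Up to logarithms, this is the factor in Theorem \ref{t:upper}(b) at $r=\lfloor\sqrt n\rfloor$.

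Also, the Lipschitz map $b\mapsto P_{\{(b,b+1/2)\}}$ is differentiable at some $b\in(0,\frac12)$. The diagrams with births $b-h,b+h$ and with births $b,b$ are at distance $2h$, while their summaries differ by $o(h)$, as in \cite{amir}. So the dependence on $w$ in Theorem \ref{t:upper}(b) cannot be removed entirely.
\end{ex}

Two questions remain. For the $L^1$ norm, which is the norm used in \cite{CHLP}, Theorems \ref{t:explicit} and \ref{t:lower} place the optimal exponent between $1$ and $27$, and we do not know its value. For the uniform norm, our optimal profile is wider than the window, whereas the silhouette of Example \ref{ex:prime} needs no window and is supported on the bars themselves. We expect that one curve can have both advantages.

\begin{conjecture}
There is a Lipschitz function $T$ supported in $[0,1]$ such that the stationary curve with profile $\ell\,T(s/\ell)$ has distortion $n^{3/2+o(1)}$ on $\mathcal D_n$ in the uniform norm.
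\end{conjecture}

\end{document}
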